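# Bandit-based Maximum Inner Product Search without Distributional Assumptions: Instance-Optimal Bounds from Stored Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for maximum inner product search read only a random part of each target vector. The algorithm of Sasaki and Okajima (2026) adapts to the scale of each target, but its guarantee needs a tail assumption and is quadratic in the inverse gaps. We show that no assumption is needed when the target norms are stored and the query is read once. Our algorithm is δ-correct on every input. Its sample complexity bound is never of larger order than theirs and can be polynomially smaller. In particular, it is at most a variance term plus a term with gap exponent 4/3, and this exponent is optimal. We also determine, up to absolute constants, the optimal dimension-free sample complexity of every input for every $\delta\le0.01$. For queries with $k$ distinct values, one algorithm attains this optimum up to $k$ times logarithmic factors, and the factor $k$ is unavoidable.

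## 1 INTRODUCTION

In maximum inner product search (MIPS), we are given a query $\boldsymbol q\in\mathbb R^d$ and targets $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb R^d$, and we must find

$$i^*=\arg\max_{i\in[n]}\boldsymbol q^T\boldsymbol v_i .$$

We take $n\ge2$ and all vectors nonzero. A full scan reads $nd$ target entries. Bandit-based algorithms read fewer by treating the targets as arms in a best arm identification (BAI) problem.

Write $Q$ and $V_i$ for the entries of $\boldsymbol q$ and $\boldsymbol v_i$ at a uniformly random coordinate, and put $\mu_i=\mathbb E[QV_i]$. A target is *ϵ-best* if $\mu_i\ge\mu_{i^*}-\epsilon$. An algorithm is *δ-correct* if it returns such a target with probability at least $1-\delta$. Its *sample complexity* is the number of target entries it reads. In complexity statements the best target is unique and has label 1. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\ge2$ and $\Delta_1=\min_{i\ge2}\Delta_i$.

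Sasaki and Okajima (2026) introduced LUCB-MB, which estimates $\mathbb E[V_i^2]$ and $\mathbb E[(Q-V_i)^2]$ separately. Their Assumption 5 requires both squares to be sub-gamma, with sub-Gaussian left tails, with parameters that are known multiples of their means. Under this assumption, their Theorem 9 gives δ-correctness with sample complexity

$$O\left(\sum_{i=1}^n\Big(\frac{m_i}{\Delta_i}\Big)^2\ln\frac{nm_i}{\delta\Delta_i}\right),\qquad m_i=\max\{\mathbb E[V_i^2],\mathbb E[(Q-V_i)^2]\}.\tag{1}$$

The assumption involves the query, so it cannot be checked in advance, and a few unusual coordinates can violate it. Going beyond it is left as an open problem in that paper. The paper also gives no lower bound to compare with (1).

In this paper, we address both points. We store $\mathbb E[V_i^2]$ for each target, as Sasaki and Okajima do in their experiments, and we read the query once. Our starting point is that, for every $\beta\neq0$,

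$$2\beta\mu_i=\mathbb E[V_i^2]+\beta^2\mathbb E[Q^2]-\mathbb E[(V_i-\beta Q)^2].\tag{2}$$

LUCB-MB uses $\beta=1$ and therefore needs two-sided bounds on the last term. However, a *lower* confidence bound on a nonnegative mean needs no assumption. Through (2), it bounds $\mu_i$ from above when $\beta>0$ and from below when $\beta<0$. We optimize $\beta$ after seeing the samples, and we prove that certificates of this form are as strong as any algorithm.

Our contributions are as follows:

- We give an algorithm that is δ-correct on all inputs and has an explicit bound improving (1) (Theorem 6). The bound contains a term with gap exponent 4/3, which cannot be lowered (Proposition 9).
- We characterize the dimension-free sample complexity of every input up to absolute constants (Theorem 7). The lower bound covers all adaptive algorithms, including those that use importance sampling.
- We show that the price of not knowing the input is $k$, up to logarithmic factors, for queries with $k$ distinct values (Theorems 7 and 8).

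## 2 RELATED WORK

**Index-based MIPS algorithms** Stored norms have long been used for pruning by the Cauchy–Schwarz inequality (Teflioudi et al., 2015) and for reducing the variance of random projections (Li et al., 2006). ADSampling (Gao and Long, 2023) makes coordinate sampling reliable on arbitrary data by randomly rotating all vectors. We leave the data unchanged and store one number per target.

**Bandit-based MIPS algorithms** BoundedME (Liu et al., 2019) needs a known reward range, and BanditMIPS (Tiwari et al., 2024) needs a known sub-Gaussian parameter. LUCB-MB is the closest algorithm to ours, and we take from it the idea of passing to squared distances. Sampling coordinate $j$ with probability proportional to $q_j^2$, called $\ell_2$-sampling, gives an estimator with variance at most $\mathbb E[Q^2]\mathbb E[V_i^2]$ (Clarkson et al., 2012). Combined with robust mean estimation (Bubeck et al., 2013), it already yields the first of the three rates in Theorem 6. We do not claim that rate as new.

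**BAI algorithms** For rewards in $[0,1]$ with variances $\sigma_i^2$, Lu et al. (2021) obtain $O(\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)(\ln\delta^{-1}+\ln\ln\Delta_i^{-1}))$. For unit-variance Gaussian arms, the instance-wise complexity was recently determined (Aronow et al., 2026; see also Yao et al., 2026). Neither model contains arbitrary vectors.

The closest statistical work is that of Agrawal et al. (2020). Extending a duality of Honda and Takemura (2010), they attain the optimal complexity as $\delta\to0$ for independent arms with a known moment bound. For a constant query, our intervals are essentially the dual form of theirs. We treat general queries, where an algorithm also chooses which coordinates to read, and we obtain explicit rates and matching bounds at fixed $\delta$.

We also borrow several standard tools:

- defensive sampling mixtures (Hesterberg, 1995);
- betting tests for stratified means (Spertus et al., 2024);
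- lower bounds through a modulus of continuity (Donoho and Liu, 1991);
- unequal error levels for upper and lower confidence bounds (Simchowitz et al., 2017).

## 3 CONFIDENCE INTERVALS FROM STORED NORMS

In this section, we fix one target and drop its index. Put $r=\sqrt{\mathbb E[Q^2]\mathbb E[V^2]}$. All proofs are in the Supplementary Material.

Partition $[d]$ into strata $S_1,\dots,S_k$ using only the query. We need two choices: the *trivial partition*, with $k=1$, and the *level-set partition*, which groups coordinates with equal $q_j$. Let $w_s=|S_s|/d$, and let $\mathbb E_s$ be the uniform average over $S_s$. For $j\in S_s$, put

$$\omega_j=\frac12\Big(1+\frac{q_j^2}{\mathbb E_s[Q^2]}\Big),$$

with $\omega_j=1$ if $\mathbb E_s[Q^2]=0$. A *pull* independently draws one coordinate from each stratum, choosing $j\in S_s$ with probability $\omega_j/|S_s|$. We write $\tilde{\mathbb E}_s$ for expectation under this law. For the level-set partition, $\omega\equiv1$.

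**Definition 1.** *A certificate $\theta$ consists of a number $\beta\ne0$ and functions $g_s=c_s+c_s'Q^2$, with $c_s>0$ and $c'_s\ge0$, for $s\in[k]$. It determines*

$$f_s=\frac{(V-\beta Q)^2+g_s}{\omega},\qquad B(\theta)=\mathbb E[V^2]+\beta^2\mathbb E[Q^2]+\sum_sw_s\mathbb E_s[g_s].$$

The functions $f_s$ are positive, and $B(\theta)$ is known without reading the target. By (2),

$$2\beta\mu=B(\theta)-\sum_sw_s\tilde{\mathbb E}_s[f_s].\tag{3}$$

Let $G_{s,t}(f_s)$ be the geometric mean of $f_s$ over the first $t$ draws from $S_s$. Define

$$\ell(t,\delta)=10\ln\frac{2^{20}k(1+\log_2t)^2}{\delta},\qquad \psi(\theta)=\frac{B(\theta)-e^{-\ell(t,\delta)/t}\sum_sw_sG_{s,t}(f_s)}{2\beta}.$$

Our confidence bounds are

$$U(t,\delta)=\inf_{\theta:\,\beta>0}\psi(\theta),\qquad L(t,\delta)=\sup_{\theta:\,\beta<0}\psi(\theta),$$

with $U(0,\delta)=r$ and $L(0,\delta)=-r$.

**Theorem 2.** *For every query and target, with probability at least $1-\delta$, we have $L(t,\delta)\le\mu\le U(t,\delta)$ for all $t\in\{0,1,2,4,8,\dots\}$.*

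We measure the widths of these intervals by a deterministic counterpart.

**Definition 3.** *Fix $a\in(0,1]$ and put $M_s(f)=(\tilde{\mathbb E}_s[f^{-a}])^{-1/a}$. For integers $t\ge0$, the upper and lower radii are*

$$\rho^\pm(t)=\inf_{\theta:\,\pm\beta>0}\ \frac1{2|\beta|}\sum_sw_s\Big(\tilde{\mathbb E}_s[f_s]-e^{-1/(at)}M_s(f_s)\Big),$$

*where $e^{-1/0}=0$.*

The radii are nonnegative because $M_s(f)\le\tilde{\mathbb E}_s[f]$. They are nonincreasing in $t$, and $\rho^\pm(0)=r\mp\mu$. The parameter $a$ appears only in the analysis.

**Lemma 4.** *Let $t_0\ge1$, $z\ge0$, and $t\ge t_0(a\ell(t,\delta)+\ln k+z)$. Each of the events $U(t,\delta)>\mu+\rho^+(t_0)$ and $L(t,\delta)<\mu-\rho^-(t_0)$ has probability at most $e^{-z}$.*

**Theorem 5.** *Take the trivial partition and $a=1$. Put $\sigma^2=\operatorname{Var}[QV]$ and $\kappa=\mathbb E[V^4]/\mathbb E[V^2]^2$. For all $t\ge1$, $\zeta\ge0$, and $\beta$ with $\pm\beta>0$,*

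$$\rho^\pm(t)\le\frac{5r}{\sqrt t},\tag{4}$$

$$\rho^\pm(t)\le\frac{4\sigma}{\sqrt t}+\frac{12\,\kappa^{1/4}r}{t^{3/4}},\tag{5}$$

$$\rho^\pm(t)\le\frac2{|\beta|}\left(\sqrt{\frac{\operatorname{Var}[(V-\beta Q)^2-\zeta Q^2]}t}+\frac{\mathbb E[(V-\beta Q)^2+\zeta Q^2]}t\right).\tag{6}$$

Bounds (4) and (5) use values of $|\beta|$ that grow like $t^{1/2}$ and $t^{1/4}$, respectively.

## 4 PROPOSED MIPS ALGORITHM

### 4.1 LUCB-SP

We call our algorithm LUCB-SP, after the scaled polarization identity (2). In each round it pulls the two targets with the largest upper bounds.

**Algorithm 1** LUCB-SP

**Input:** $\boldsymbol q$, the targets and their norms, a partition, $\delta$, $\epsilon$

1. For each $i$, set $p_i\leftarrow0$, $u_i\leftarrow r_i$, and $l_i\leftarrow-r_i$.
2. If some $h$ satisfies $l_h\ge\max_{j\ne h}u_j-\epsilon$, return $h$.
3. Select two targets with the largest $u_i$. For each selected target $i$ that has not been scanned:
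   - Pull $i$ and set $p_i\leftarrow p_i+1$.
   - If $kp_i\ge d$, scan $\boldsymbol v_i$ and set $u_i\leftarrow\mu_i$ and $l_i\leftarrow\mu_i$.
   - Otherwise, if $p_i$ is a power of two, set $u_i\leftarrow\min\{u_i,U_i(p_i,\delta/3)\}$ and $l_i\leftarrow\max\{l_i,L_i(p_i,\delta/(3n))\}$.
4. Go to Step 2.

### 4.2 Theoretical Analysis

Put $\delta_1=\delta/(3n)$ and $\delta_i=\delta/3$ for $i\ge2$. Define

$$h_i=1+\min\left\{\frac{r_i^2}{\Delta_i^2},\ \ \frac{\sigma_i^2}{\Delta_i^2}+\kappa_i^{1/3}\Big(\frac{r_i}{\Delta_i}\Big)^{4/3},\ \ D_i\right\},$$

$$D_i=\inf_{\beta,\ \zeta\ge0}\left\{\frac{\operatorname{Var}[(V_i-\beta Q)^2-\zeta Q^2]}{\beta^2\Delta_i^2}+\frac{\mathbb E[(V_i-\beta Q)^2+\zeta Q^2]}{|\beta|\Delta_i}\right\}.$$

The infimum is over $\beta>0$ for $i\ge2$ and over $\beta<0$ for $i=1$. Our main result is the following.

**Theorem 6.** *On every input, with probability at least $1-\delta$, LUCB-SP with the trivial partition returns an ϵ-best target, and its sample complexity is*

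$$O\left(\sum_{i=1}^n\min\Big\{d,\ h_i\ln\frac{\ln(3h_i)}{\delta_i}\Big\}\right).$$

*The implied constant is absolute.*

We compare this with (1), reading $m_i/\Delta_i$ there as at least a constant, since LUCB-MB samples every target.

First, the triangle inequality gives $\mathbb E[Q^2]\le4m_i$, so $r_i\le2m_i$. Hence (1) holds for LUCB-SP with no assumption at all. Moreover, the logarithm of the gap becomes an iterated logarithm, and only one target pays $\ln n$.

Second, Assumption 5 with constant $c$ implies $\operatorname{Var}[X]\le2c^2\mathbb E[X]^2$ for both squares $X$. Thus $\kappa_i=O(1)$, and on the inputs covered by (1),

$$h_i=O\left(1+\frac{\sigma_i^2}{\Delta_i^2}+\Big(\frac{m_i}{\Delta_i}\Big)^{4/3}\right).$$

Third, Sasaki and Okajima note that stored norms reduce $m_i$ to $\mathbb E[(Q-V_i)^2]$. Under their assumption, the choice $(\beta,\zeta)=(1,0)$ in $D_i$ recovers this for every $i\ge2$. The best target costs $O(d)$, the same order as reading the query.

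Some stored information is necessary. Without it, any entry $v_{i,j}$ with $i\geq2$ and $q_j\ne0$ could be changed to make target $i$ win. An algorithm that is δ-correct on all inputs would then have to read each such entry with probability at least $1-2\delta$ when $\epsilon=0$. The same argument applies to each query entry $q_j$ with $v_{1,j}\ne v_{2,j}$.

A user who trusts Assumption 5 can run LUCB-MB for $d$ samples and only then switch to LUCB-SP, giving each error probability $\delta/2$. The total cost, including the query pass, is then of the order of the better of the two bounds.

### 4.3 Instance Optimality

In this subsection, $\epsilon=0$, and δ-correct means δ-correct on every input. Algorithms receive the query and the norms for free and may read target entries in any adaptive way.

Call a vector $(t_1,\dots,t_n)$ of nonnegative integers *feasible* if

$$\rho_1^-(t_1)+\rho_i^+(t_i)\le\Delta_i\qquad\text{for all }i\ge2.$$

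For an input $I$ and $\delta\le0.01$, take the level-set partition and $a=1/\ln(1/\delta)$, and define

$$H=H(I,\delta)=\min\Big\{\sum_it_i:\ (t_i)\text{ is feasible}\Big\}.$$

Let $I^{(R)}$ be obtained by repeating every coordinate $R$ times and then shuffling each target independently and uniformly within each level set of the query. This preserves the law of every pair $(Q,V_i)$. It therefore preserves $H$, the $h_i$, and the bound (1).

**Theorem 7.** *Let $\delta\le0.01$, and let $I$ be any input with a unique best target.*

*(i) For all sufficiently large $R$, every δ-correct algorithm reads at least $H/1000$ entries of $I^{(R)}$ with probability greater than $1/2$.*

*(ii) Some δ-correct algorithm, depending on $I$, reads at most $18H$ entries of $I^{(R)}$ in expectation, for every $R$.*

*(iii) Suppose the query has $k$ distinct values. On $I$ and on every $I^{(R)}$, with probability at least $0.9$, LUCB-SP with the level-set partition has sample complexity*

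$$O\left(kH\Big(\ln(2k)+\frac{\ln(n\ln(H+3))}{\ln(1/\delta)}\Big)\right).$$

By (i) and (ii), $H$ is the optimal dimension-free sample complexity of $I$ up to absolute constants. By (iii), LUCB-SP attains it up to a constant factor whenever $k=O(1)$ and $\delta\le1/(n\ln(H+3))$. This covers binary queries and integer ratings, with arbitrary real targets.

The next theorem shows that no single algorithm avoids the factor $k$.

**Theorem 8.** *Let $n\ge k\ge2$, $R\geq1$, and $\delta=0.01$. For every δ-correct algorithm there is an input $I$, with a $k$-valued query and $H=O(n)$, such that the algorithm reads at least $(n-1)k/20$ entries of $I^{(R)}$ with probability at least $3/4$.*

## 5 SYNTHETIC EXAMPLES

We evaluate the bounds on two families, with coordinates repeated so that $d$ is large. On both, Theorem 6 is tight for the suboptimal targets up to the iterated logarithm.

**Proposition 9.** *Let $\delta\le0.01$.*

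*(i) Let $\boldsymbol q=(1,1,0,0)$, $\boldsymbol v_1=2\Delta\boldsymbol q$, and $\boldsymbol v_i=(0,0,1,0)$ for $i\ge2$, where $0<\Delta\le1/25$. Then $h_1=O(1)$, $h_i=O(\Delta^{-4/3})$ for $i\geq 2$, and*

$$H\ge(n-1)(8\Delta)^{-4/3}\ln(1/\delta).$$

*(ii) Let $\mathbb E[Q^2]=1$ and $V_i=\lambda_iQ+\gamma_iN_i$ for $i\ge2$, where $\lambda_i\ge\gamma_i>0$ and $N_i$ is symmetric, independent of $Q$, and of unit variance. Suppose $|Q|,|N_i|\le K$ and $\operatorname{Var}[N_i^2]\ge1/K$. Put $z_i=\gamma_i^2/(\lambda_i\Delta_i)$, and suppose $z_i\ge12K^3$. Then, with constants depending only on $K$,*

$$h_i=O(z_i^2)\ \ (i\ge2),\qquad H=\Omega\Big(\sum_{i\ge2}z_i^2\ln(1/\delta)\Big).$$

In family (i), Assumption 5 holds with absolute constants, and (1) is at least of order $n\Delta^{-2}$. The optimal gap exponent is 4/3. Pure $\ell_2$-sampling cannot reach it, because it must allow for the whole norm of a target lying on a $\Theta(\Delta^2)$ fraction of the query's support. LUCB-SP excludes this possibility by finding the norm on coordinates where the query is zero.

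In family (ii), the query may have any number of values. Take $\lambda_i=1/2$, $\Delta_i=\Delta$, and $\gamma_i^2=\sqrt\Delta$, with $\operatorname{Var}[Q^2]$ of constant order. Ignoring logarithms, the bounds per suboptimal target are as follows.

| Method | Bound |
|---|---|
| LUCB-MB, even with stored norms | $\Delta^{-2}$ |
| Variance-dependent BAI with a known range | $\Delta^{-2}$ |
| $\ell_2$-sampling with its variance $r_i^2-\mu_i^2$ known | $\Delta^{-3/2}$ |
| LUCB-SP, and the lower bound | $\Delta^{-1}$ |

## 6 LIMITATIONS

Our bounds count entries read. Computing a confidence bound is a convex program in $2k+1$ variables, namely $1/(2|\beta|)$ and the coefficients of $(\beta^2Q^2+g_s)/(2|\beta|)$. It is solved only at doubling times, and any feasible point gives a valid bound. We do not claim constant time per sample, we have not optimized the constants, and we report no experiments.

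The lower bound concerns high dimensions and algorithms that are correct on all inputs. Additional promises can help. For example, a known reward range gives gap exponent 1 on family (i) (Lu et al., 2021). A logarithmic gap also remains between Theorem 7(iii) and Theorem 8.

## 7 CONCLUSION

With one stored norm per target and one pass over the query, bandit-based MIPS needs no distributional assumption. Optimizing the scale of the query in the polarization identity improves the bound of Sasaki and Okajima, in some cases polynomially. The same certificates determine the dimension-free sample complexity of every input.

# Supplementary Material

## A PROOFS FOR THEOREM 2 AND LEMMA 4 (VALIDITY AND WIDTH)

We begin with an auxiliary likelihood-ratio inequality, for which we claim no novelty. The proof combines Hellinger localization, as in Wong and Shen (1995), with the shrinking argument of Blum and Kalai (1999).

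**Lemma 10.** *Let $J_1,\dots,J_t$ be i.i.d. on a finite set. Let $\mathcal W$ be a linear space of functions on their support that contains the constants and has dimension at most 4. For $\ell>0$, with probability at least $1-2^{19}e^{-\ell/10}$, every positive $f\in\mathcal W$ satisfies $\prod_uf(J_u)^{1/t}\le e^{\ell/t}\mathbb E[f]$.*

*Proof.* Put $A=\ell/2$. For positive $f$ with $\mathbb E[f]=1$, define

$$W(f)=\sum_u\ln f(J_u),\qquad D(f)=\|\sqrt f-1\|_2.$$

The function $W$ is concave, and $D^2=2-2\mathbb E\sqrt f$ is convex. Hence

$$\mathcal B=\{f\in\mathcal W:\ \mathbb E[f]=1,\ f\ge1/2,\ tD(f)^2\le A\}$$

is compact and convex, of dimension at most 3. Let $\pi$ be the uniform law on $\mathcal B$ within its affine hull.

Put $F=(W+tD^2)/2$. For fixed $f$, we have $\mathbb Ee^{F(f)}=(1-D^2/2)^te^{tD^2/2}\le1$. For $h\in\mathcal B$,

$$\mathbb E[1/h]-1=\mathbb E\big[(\sqrt h-1)^2(1+h^{-1/2})^2\big]\le6D(h)^2,$$

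so $\mathbb Ee^{-W(h)}\le e^{6A}$. By Jensen's and Markov's inequalities, the two bounds

$$\int W\,d\pi\ge-7A,\qquad\int e^F\,d\pi<2^{-18}e^{A/5}\tag{7}$$

hold except with probability at most $e^{-A}+2^{18}e^{-A/5}\le2^{19}e^{-\ell/10}$.

Suppose (7) holds but $W(f_0)>\ell$ for some positive $f_0\in\mathcal W$ of mean 1. Then $W((1+f_0)/2)>A$ by concavity. If $(1+f_0)/2\notin\mathcal B$, move it toward the constant 1 until it enters $\mathcal B$. We obtain $f\in\mathcal B$ such that either $W(f)\ge A$, or $W(f)\ge0$ and $tD(f)^2=A$.

For $h\in\mathcal B$, put $f_h=(63f+h)/64\in\mathcal B$. Concavity gives

$$\int W(f_h)\,d\pi(h)\ge\frac{63W(f)-7A}{64}.$$

In the first case, this yields $\int F(f_h)\,d\pi(h)\ge56A/128$. In the second case, convexity of the squared Hellinger distance gives

$$\|\sqrt{f_h}-\sqrt f\|_2^2\le\frac1{64}\|\sqrt h-\sqrt f\|_2^2\le\frac A{16t}.$$

Thus $tD(f_h)^2\ge9A/16$, and $\int F(f_h)\,d\pi(h)\ge29A/128$.

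In both cases the integral exceeds $A/5$. The map $h\mapsto f_h$ multiplies volume by at least $64^{-3}$. Jensen's inequality now gives $\int e^Fd\pi\ge2^{-18}e^{A/5}$, contradicting (7). □

*Proof of Theorem 2.* On $S_s$, every $f_s$ lies in the span of $1/\omega$, $Q^2/\omega$, $QV/\omega$, and $V^2/\omega$. This span contains $1=\omega/\omega$. Apply Lemma 10 to each stratum and each $t=2^j$. The failure probabilities sum to at most $\sum_{j\ge0}\delta/(2(1+j)^2)\le\delta$.

Outside these failures, (3) gives $2\beta\psi(\theta)\ge2\beta\mu$ for all certificates simultaneously. Dividing by $2\beta$ proves both bounds. The case $t=0$ is the Cauchy–Schwarz inequality. □

*Proof of Lemma 4.* Fix a certificate with $\beta>0$. Markov's inequality applied to $\prod_uf_s(J_u)^{-a}$ gives

$$\mathbb P\Big(G_{s,t}(f_s)<e^{-(z+\ln k)/(at)}M_s(f_s)\Big)\le e^{-z}/k.$$

Hence, with probability at least $1-e^{-z}$, every $s$ satisfies $e^{-\ell(t,\delta)/t}G_{s,t}(f_s)\ge e^{-1/(at_0)}M_s(f_s)$. By (3), $\psi(\theta)-\mu$ is then at most the expression minimized in the definition of $\rho^+(t_0)$.

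It follows that $\mathbb P(U>\mu+\rho^+(t_0)+\eta)\le e^{-z}$ for every $\eta>0$. Let $\eta\downarrow0$. The proof for $L$ is the same with $\beta<0$. □

## B A PROOF FOR THEOREM 5 (EXPLICIT RADII)

We drop the stratum index. For $a=1$, $M(f)$ is the harmonic mean. For any $C>0$,

$$\tilde{\mathbb E}[(f-C)^2/f]=\tilde{\mathbb E}[f]-2C+C^2/M(f)\ge\tilde{\mathbb E}[f]-M(f).$$

Since $1-e^{-1/t}\le1/t$, every certificate with $\pm\beta>0$ satisfies

$$2|\beta|\rho^\pm(t)\le\tilde{\mathbb E}\Big[\frac{(f-C)^2}f\Big]+\frac{\tilde{\mathbb E}[f]}t.\tag{8}$$

Write $|\beta|=b\sqrt{\mathbb E[V^2]/\mathbb E[Q^2]}$, so that $\mathbb E[V^2]/|\beta|=r/b$.

**Proof of (4).** Take $b=\sqrt t$, $C=4\beta^2\mathbb E[Q^2]$, and $g=C\omega-\beta^2Q^2=2\beta^2\mathbb E[Q^2]+\beta^2Q^2$. Then

$$\omega(f-C)=V(V-2\beta Q),\qquad\omega f\ge(V-\beta Q)^2+\beta^2Q^2\ge\tfrac12(V-2\beta Q)^2.$$

The first term of (8) equals $\mathbb E[(\omega(f-C))^2/(\omega f)]$, which is at most $2\mathbb E[V^2]$. Also, $\tilde{\mathbb E}[f]\le(4b^2+1+2b)\mathbb E[V^2]\le7t\,\mathbb E[V^2]$. Therefore $\rho^\pm(t)\le9r/(2\sqrt t)$.

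**Proof of (6).** Put $Y=(V-\beta Q)^2-\zeta Q^2$ and $A=\mathbb E[(V-\beta Q)^2+\zeta Q^2]$. For $C>4A$, take

$$g=C\omega-\mathbb E[Y]-\zeta Q^2.$$

As an affine function of $Q^2$, $g$ has coefficients at least those of $C\omega/2$. It is therefore admissible, and

$$f=C+\frac{Y-\mathbb E[Y]}\omega\ge\frac C2,\qquad\tilde{\mathbb E}[f]=C.$$

Since $\omega\ge1/2$, the right side of (8) is at most $4\operatorname{Var}[Y]/C+C/t$. Letting $C\downarrow4A+2\sqrt{t\operatorname{Var}[Y]}$ gives (6).

**Proof of (5).** Use (6) with $\zeta=\beta^2$ and $b\ge1$. Now $Y=V^2-2\beta QV$, so

$$\sqrt{\operatorname{Var}[Y]}\le\sqrt\kappa\,\mathbb E[V^2]+2|\beta|\sigma,\qquad A\le\big((1+b)^2+b^2\big)\mathbb E[V^2]\le5b^2\mathbb E[V^2].$$

Consequently,

$$\rho^\pm(t)\le\frac{4\sigma}{\sqrt t}+\frac{2r\sqrt\kappa}{b\sqrt t}+\frac{10br}t.$$

Take $b=(\kappa t)^{1/4}\ge1$. □

## C PROOFS FOR THEOREMS 6 AND 7(iii) (PERFORMANCE ANALYSIS)

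We treat any partition and any $a\in(0,1]$. Draw an infinite sequence of pulls for each target in advance.

### C.1 δ-Correctness

If both selected targets had been scanned, the stopping condition would already hold. Every round therefore makes a pull, and the algorithm terminates.

Let $\mathcal E$ be the event that all upper bounds of one fixed best target, and all lower bounds of all targets, are valid. Theorem 2 gives $\mathbb P(\mathcal E)\ge1-2\delta/3$. On $\mathcal E$, a returned target $h\neq i^*$ satisfies $\mu_h\ge l_h\ge u_{i^*}-\epsilon\ge\mu_{i^*}-\epsilon$.

### C.2 Sample Complexity

Fix a feasible vector $(t_i)$ and put $x=\mu_1-\rho_1^-(t_1)$. For $i\ge2$, we have $\mu_i+\rho_i^+(t_i)\le x\le\mu_1$.

For $i\ge2$, let $\tau_i$ be the first $t\in\{0,1,2,4,\dots\}$ with $U_i(t,\delta_i)\le x$. Let $\tau_1$ be the first such $t$ with $L_1(t,\delta_1)\ge x$. If $t_i=0$, then $\tau_i=0$. Also, $x=\mu_1$ implies $\tau_1=0$, because $\rho_1^-(t_1)\ge(1-e^{-1/(at_1)})\rho_1^-(0)$.

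**Step 1.** We show that, on $\mathcal E$, every round pulls a target with $p_i<\min\{\tau_i,\lceil d/k\rceil\}$.

Suppose some $i\ge2$ has $u_i>x$. A suboptimal target with the largest upper bound among the suboptimal targets is always selected. Its upper bound exceeds $x$, so it has the required property.

Otherwise, $u_i\le x$ for all $i\ge2$. Since the algorithm has not stopped, $l_1<x$, and so $p_1<\min\{\tau_1,\lceil d/k\rceil\}$. In particular $\tau_1>0$, which gives $x<\mu_1\le u_1$. Hence target 1 is selected.

The pulls in a round read at most $2k$ entries, and scanning a target at most doubles its cost. On $\mathcal E$, the sample complexity $T$ therefore satisfies

$$T\le4k\sum_i\min\{\tau_i,\lceil d/k\rceil\}.\tag{9}$$

**Step 2.** We bound $\tau_i$ when $t_i\ge1$. Choose an absolute constant $C_0\ge1$ with $20\ln(1+\log_2y)\le y/2+C_0$ for all $y\ge1$. Then $\ell(yt_i,\delta_i)\le\ell(t_i,\delta_i)+y/2+C_0$. Put

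$$\Lambda_i=a\ell(t_i,\delta_i)+\ln k+C_0.$$

Every $t\ge2t_i(\Lambda_i+z)$ satisfies the hypothesis of Lemma 4 with $t_0=t_i$. Rounding up to a power of two gives $\mathbb P(\tau_i>4t_i(\Lambda_i+z))\le e^{-z}$. Hence $Z_i=(\tau_i/(4t_i)-\Lambda_i)_+$ satisfies $\mathbb Ee^{Z_i/2}\le2$.

**Step 3.** Let $\eta\in(0,1)$. By Jensen's and Markov's inequalities, a fixed convex combination of the $Z_i$ exceeds $2\ln(2/\eta)$ with probability at most $\eta$. Use weights proportional to $t_i$ on the targets with $kt_i(\Lambda_i+2\ln(2/\eta))\le d$. For the other targets, use $k\lceil d/k\rceil\le2d$. By (9), with probability at least $1-2\delta/3-\eta$, the event $\mathcal E$ holds and

$$T=O\left(\sum_i\min\Big\{d,\ kt_i\Big(\ln\frac{2k}\eta+a\ln\frac{\ln(t_i+3)}{\delta_i}\Big)\Big\}\right).\tag{10}$$

For Theorem 6, take $k=a=1$ and $\eta=\delta/3$. By Theorem 5, some $t_i=O(h_i)$ makes the relevant radius of target $i$ at most $\Delta_i/2$. This vector is feasible because $\Delta_1\le\Delta_i$, and (10) gives the claim.

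For Theorem 7(iii), take $\eta=0.09$ and a feasible vector with sum $H$. Feasible vectors exist because the radii tend to zero. Indeed, for $X=(V-\beta Q)^2$, we have $\mathbb E_s[X+c]-M_s(X+c)\to0$ as $c\to\infty$, and we may then let $t\to\infty$. □

## D PROOFS FOR THEOREM 7(i) AND (ii) (INSTANCE COMPLEXITY)

We use the level-set partition, $a=1/\ln(1/\delta)$, and $\alpha=1/(1+a)$. Let $P_s$ be the law of $V$ on $S_s$. An *alternative* for a target is a family $(P'_s)$ of finitely supported laws on $\mathbb R$. Expectations under it are written $\mathbb E'$, and the law of $Q$ is unchanged. Put

$$\operatorname{Aff}(P,P')=\sum_vP(v)^\alpha P'(v)^{1-\alpha}.$$

### D.1 Duality

**Lemma 11.** *For every integer $t\ge0$ and every $\eta>0$, some alternative satisfies*

$$\min_s\operatorname{Aff}(P_s,P'_s)\ge e^{-1/t},\qquad\mathbb E'[V^2]\le\mathbb E[V^2],\qquad\mathbb E'[QV]\ge\mu+\rho^+(t)-\eta.$$

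*The same holds with the last condition replaced by $\mathbb E'[QV]\le\mu-\rho^-(t)+\eta$.*

*Proof.* The second claim follows from the first by negating the query.

Let $\mathcal C_s$ be the convex set of finitely supported laws with $\operatorname{Aff}(P_s,P'_s)\ge e^{-1/t}$. Define

$$\varphi(y)=\sup\{\mathbb E'[QV]:\ P'_s\in\mathcal C_s\text{ for all }s,\ \mathbb E'[V^2]\le y\}.$$

This function is concave and nondecreasing. By Cauchy–Schwarz, it is finite wherever the constraints can be met. Mixing each $P_s$ with a small atom at zero shows that $\mathbb E[V^2]$ is interior to its domain. Hence $\varphi$ has a supergradient $\chi\ge0$ there, and

$$\mu^*:=\varphi(\mathbb E[V^2])=\sup_{P'_s\in\mathcal C_s}\big\{\mathbb E'[QV]-\chi(\mathbb E'[V^2]-\mathbb E[V^2])\big\}.$$

We have $\chi>0$, since otherwise a small atom placed far away would make the supremum infinite. With $\beta=1/(2\chi)$ and $X=(V-\beta Q)^2$, the last identity becomes

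$$2\beta(\mu^*-\mu)=\sum_sw_s\Big(\mathbb E_s[X]-\inf_{\mathcal C_s}\mathbb E'_s[X]\Big).\tag{11}$$

Fix $s$ and put $\nu=1/(at)$. For $c>0$, define $\phi_s(c)=e^{-\nu}M_s(X+c)-c$ and the measure

$$P^c(v)=e^{-\nu}\Big(\frac{M_s(X+c)}{X(v)+c}\Big)^{1+a}P_s(v).$$

Let $m(c)$ be its total mass. Since $(1+a)(1-\alpha)=a$ and $1-\alpha\le a$,

$$\operatorname{Aff}(P_s,P^c)=e^{-(1-\alpha)\nu}\ge e^{-1/t},\qquad\int X\,dP^c=\phi_s(c)+c(1-m(c)).$$

The mass $m(c)$ is continuous and tends to $e^{-\nu}<1$ as $c\to\infty$. If it equals 1 for some $c$, then $P^c\in\mathcal C_s$. Otherwise it is always below 1. In that case, put the missing mass at the point $v=\beta Q$, where $X=0$, and let $c\downarrow0$.

In both cases, $\inf_{\mathcal C_s}\mathbb E'_s[X]\le\sup_c\phi_s(c)$. Substituting in (11) gives

$$2\beta(\mu^*-\mu)\ge\sum_sw_s\inf_{c>0}\big(\mathbb E_s[X+c]-e^{-\nu}M_s(X+c)\big)\ge2\beta\rho^+(t).\qquad\square$$

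### D.2 The Lower Bound

Assume $H\ge1$, and let $T_0$ be the largest integer strictly below $H/1000$.

**Step 1: finitely many alternatives.** Consider nonnegative integers $t_i$ with $\sum_it_i\le50T_0$. The vector $(20t_i)$ has sum less than $H$, so some $i\ge2$ satisfies

$$\rho_1^-(20t_1)+\rho_i^+(20t_i)>\Delta_i.$$

Lemma 11 gives alternatives for targets 1 and $i$ under which $\mu_i'>\mu_1'$. Their affinities are at least $e^{-1/(20t_1)}$ and $e^{-1/(20t_i)}$, respectively. Leave the other targets unchanged. Fix one such choice for each of the finitely many vectors $(t_i)$.

**Step 2: realization by vectors.** We realize an alternative target in dimension $Rd$. In stratum $s$, place $\lfloor(R|S_s|-1)P'_s(v)\rfloor$ copies of each value $v$, and fill the remaining positions with zeros. The norm is at most that of the replicated original target. Change one filler entry so that the norms are equal, and shuffle within strata.

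The changed entry is $O(\sqrt R)$, so it alters the normalized inner product by $O(R^{-1/2})$. For large $R$, target 1 is therefore not best in any of the resulting inputs. Each of them has the same query and norms as $I^{(R)}$.

We may assume that an algorithm never rereads an entry. Given the past, each of its first $T_0$ reads is within total variation $O((T_0+1)/R)$ of a fresh draw from the relevant $P_s$ or $P'_s$. This holds uniformly over algorithms. For large $R$, replacing these reads by independent draws changes probabilities by at most $\delta$. We work in this independent model from now on.

**Step 3: change of measure.** Suppose a δ-correct algorithm stops within $T_0$ reads on $I^{(R)}$ with probability at least $1/2$. In the independent model, it returns 1 within $T_0$ reads with probability at least $1/2-2\delta\ge0.48$.

Let $N_j$ count its reads of target $j$ among the first $T_0$, and put $t_j=\lfloor50\,\mathbb E[N_j]\rfloor$. Then $\sum_jt_j\le50T_0$ and $\mathbb P(N_j>t_j)\le0.02$. Take the index $i$ and the alternatives chosen for this vector in Step 1.

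Abort the algorithm before it exceeds $T_0$ reads in total, $t_1$ reads of target 1, or $t_i$ reads of target $i$. It now returns 1 with probability $p\ge0.44$ under the original laws, and with probability $p'\le2\delta$ under the alternatives.

Fix the random seed and consider the decision tree. A read of target $j\in\{1,i\}$ has affinity at least $e^{-1/(20t_j)}$, and each path contains at most $t_j$ such reads. All other reads have affinity 1. By induction from the leaves, the two transcript laws have affinity at least $e^{-1/10}>0.9$. Averaging over the seed and applying Hölder's inequality gives

$$0.9<p^\alpha(p')^{1-\alpha}+(1-p)^\alpha.$$

For $\delta\le0.01$, we have $\alpha\ge4/5$ and $(2\delta)^{1-\alpha}\le1/2$. The right side is thus at most $\frac12p^{4/5}+(1-p)^{4/5}$. This function decreases on $[0.44,1]$ and is below $0.89$ at $0.44$, a contradiction. □

### D.3 The Matching Algorithm

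Take a feasible vector $(t_i)$ with sum $H$, and put $x=\mu_1-\rho_1^-(t_1)$. Write $\rho_i$ for $\rho_i^+$ when $i\ge2$ and for $\rho_1^-$ when $i=1$.

If $t_i\ge1$, then $\rho_i(2t_i)<\rho_i(t_i)$. To see this, note that $\rho_i$ is an infimum of affine functions of $1-e^{-1/(at)}$, so it is concave and nondecreasing in that variable. Equality would force $\rho_i(0)=\rho_i(t_i)$, contradicting the minimality of $H$.

Hence, with $\nu=1/(2at_i)$, some certificate of the appropriate sign satisfies

$$\sum_sw_s(\mathbb E_s[f_s]-e^{-\nu}M_s)\le2|\beta|\rho_i(t_i),\tag{12}$$

where the numbers $M_s=M_s(f_s)$ are computed from $I$.

The algorithm scans everything if the law of $Q$ or some $\mathbb E[V_i^2]$ differs from that of $I$. Otherwise it tests each target with $t_i\ge1$ as follows:

- Draw a stratum with probability proportional to $w_sM_s$, read a uniform entry in it, and evaluate $\xi=e^\nu f_s/M_s$ at that entry.
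- Repeat independently. The test passes when the product of the values $\xi$ reaches $1/\delta$.

If all tests pass, the algorithm returns 1. If the tests use as many reads as a full scan before this happens, it scans everything and returns the exact answer.

**Correctness.** Suppose the actual input has means $\mu'_j$, with $\mu_i'>\mu_1'$ for some $i$. Then $\mu_i'>x$ or $\mu_1'<x$. The corresponding target is tested, since a zero value of $t_i$ or $t_1$ would rule out that inequality by Cauchy–Schwarz. For this target, (3) and (12) give

$$\sum_sw_s\mathbb E'_s[f_s]=\sum_sw_s\mathbb E_s[f_s]-2\beta(\mu'-\mu)\le e^{-\nu}\sum_sw_sM_s.$$

Thus $\mathbb E'[\xi]\le1$, and the product is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$.

**Cost.** On $I^{(R)}$, we have $\mathbb E[\xi^{-a}]=e^{-1/(2t_i)}$. By Markov's inequality, the test has not passed after $m$ reads with probability at most $\delta^{-a}e^{-m/(2t_i)}=e^{1-m/(2t_i)}$. Its expected length is at most $e(1+2t_i)\le9t_i$. The fallback scan at most doubles the total, which gives $18H$. □

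## E A PROOF FOR THEOREM 8 (THE PRICE OF ADAPTATION)

Let $d=k$, and let $q_1,\dots,q_k\in[1,2]$ be distinct. Put $\boldsymbol v_1=(1-1/(k\mathbb E[Q^2]))\boldsymbol q$. For $i\ge2$, obtain $\boldsymbol v_i$ from $\boldsymbol q$ by negating one coordinate $s_i$. Then $\Delta_i=(2q_{s_i}^2-1)/k\ge1/k$.

Every target is constant on each stratum, so $M_s(f_s)=\mathbb E_s[f_s]$. Taking $\beta=\pm1$ and $g_s\downarrow0$ gives

$$\rho_i^+(t)\le\frac8{kat}\quad(i\ge2),\qquad\rho_1^-(t)\le\frac8{at}.$$

The vector with $t_1=\lceil16k/a\rceil$ and $t_i=\lceil16/a\rceil$ for $i\geq2$ is therefore feasible, and $H=O(n)$.

Choose the $s_i$ independently and uniformly, and let $N_i$ count the reads of target $i$. Fix $i\ge2$, and compare with the input in which $\boldsymbol v_i$ is replaced by $\boldsymbol q$. That input has the same norms, does not depend on $s_i$, and has best target $i$.

On that input, the first $\lfloor k/10\rfloor$ reads of target $i$ meet stratum $s_i$ with probability at most $1/10$. If they do not, the two runs with the same seed agree as long as $N_i\le k/10$. On the original input, it follows that

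$$\mathbb P(N_i\le k/10)\le\delta+\mathbb P(\text{return }1,\ N_i\le k/10)\le2\delta+0.1=0.12.$$

By Markov's inequality, with probability at least $0.76$, at least half of the $n-1$ suboptimal targets have $N_i>k/10$. Some fixed choice of $(s_i)$ attains this probability. □

## F A PROOF FOR PROPOSITION 9 (THE EXAMPLES)

We first give a criterion for lower bounds on $H$. Suppose an alternative for target $i\ge2$ satisfies

$$\max_s\operatorname{KL}(P_s\|P'_s)\le\nu,\qquad\mathbb E'[V_i^2]=\mathbb E[V_i^2],\qquad\mathbb E'[QV_i]=\mu_i+2\Delta_i.\tag{13}$$

Then every feasible vector has $t_i>\ln(1/\delta)/\nu$. Otherwise $1/(at_i)\ge\nu$, and Jensen's inequality gives

$$\mathbb E'_s[f_s]\ge e^{-\nu}\exp\mathbb E_s[\ln f_s]\ge e^{-1/(at_i)}M_s(f_s)$$

for every certificate. By (3), this implies $\rho_i^+(t_i)\ge2\Delta_i$, contradicting feasibility.

**Family (i).** Here $r_1=\Delta$ and all gaps equal $\Delta$. For $i\ge2$, we have $\sigma_i=0$, $r_i^2=1/8$, and $\kappa_i=4$. This proves the bounds on the $h_i$.

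Put $\nu=(8\Delta)^{4/3}\le1/4$, and define an alternative as follows:

- On the stratum $Q=0$, lower the probability of the value 1 from $1/2$ to $(1-\sqrt\nu)/2$.
- On the stratum $Q=1$, move mass $\nu/2$ from 0 to $\nu^{-1/4}$.

The second moment is unchanged, and the mean reward becomes $\nu^{3/4}/4=2\Delta$. The two divergences are $-\frac12\ln(1-\nu)$ and $-\ln(1-\nu/2)$, both at most $\nu$. Thus (13) holds.

**Family (ii).** Taking $\beta=\lambda_i$ and $\zeta=0$ gives $D_i\le K^4z_i^2+z_i$, so $h_i=O(z_i^2)$.

For the lower bound, multiply the conditional law of $V_i$ given $Q$ by $1+y$, where

$$y=\frac{2\Delta_i}{\gamma_i}QN_i-\frac{4\lambda_i\Delta_i}{\gamma_i^2}\cdot\frac{N_i^2-1}{\operatorname{Var}[N_i^2]}.$$

Since $\gamma_i\le\lambda_i$, we have $|y|\le6K^3/z_i\le1/2$. Independence and symmetry give

$$\mathbb E[y\mid Q]=0,\qquad\mathbb E[yQV_i]=2\Delta_i,\qquad\mathbb E[yV_i^2]=4\lambda_i\Delta_i-4\lambda_i\Delta_i=0.$$

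On each stratum, the divergence is $-\mathbb E_s[\ln(1+y)]\le\mathbb E_s[y^2]\le36K^6/z_i^2$. Thus (13) holds with $\nu=36K^6/z_i^2$, and summing over $i\ge2$ completes the proof. □
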